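# A Staircase Law for the Latent Dimension in Generative Quasi-Random Sampling from Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative quasi-random sampler maps a space-filling design in $[0,1)^k$ to a $d$-dimensional copula, and it has been proposed to take $k<d$. We determine what this costs when the design is a scrambled $(t,k)$-sequence, such as Sobol' points. For nondegenerate Gaussian and Student copulas, Clayton and Gumbel copulas, and copulas with a smooth positive density on the closed cube, the smallest root mean square discrepancy of $n$ points, over all measurable generators that reproduce the copula, is

$$n^{-\frac12-\frac{1}{2\lceil d/k\rceil}}.$$

This holds up to logarithmic factors when $k<d$, and up to a factor $n^{\varepsilon}$ when $k\ge d$, for both the $L_2$ and the star discrepancy. Thus $d-1$ latent variables give the same exponent as $\lceil d/2\rceil$, and any exponent above $3/4$ requires $k\ge d$. The lower bound holds for every copula with a nonzero absolutely continuous part. It allows the generator to depend on $n$, and it extends to generators that are sufficiently accurate in Wasserstein distance. Its proof extracts a system of monotone lattice paths from an arbitrary generator and applies a Tverberg-type argument to them.

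## 1. Introduction

Copulas describe the dependence in a multivariate model separately from its margins. Simulating from such a model is more accurate when the sample follows the copula more evenly than an independent sample would. The usual way to obtain such a sample is to transform a randomized quasi-Monte Carlo (QMC) point set. Cambou, Hofert and Lemieux (2017) studied explicit transformations for parametric copulas. Hofert, Prasad and Zhu (2021) replaced them by a trained neural network. Learned transformations for other targets were developed by Liu (2024), Zeng and Chen (2026) and Chen and Yu (2026).

Wang, Huang, Zhou and Liu (2024) combined generative adversarial networks with space-filling designs, and allowed the dimension $k$ of the design to be smaller than the dimension $d$ of the copula. The proposal is attractive, since good designs are easier to find in low dimensions, and networks can generate high-dimensional distributions even from one input (Perekrestenko, Eberhard and Bölcskei, 2021). Wang et al. compared several values of $k$ through a Cramér–von Mises statistic. Their QMC error bounds, however, involve the derivatives of the trained generator. They do not say which rates remain possible as a generator with $k<d$ becomes accurate.

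Rates are known for particular maps with $k<d$. He and Owen (2016) mapped scrambled one-dimensional points along the Hilbert curve and obtained variance $O(n^{-1-1/d})$ for indicators of regular sets. This corresponds to the discrepancy exponent of jittered sampling (Doerr, 2022). Basu and Owen (2017) mapped each coordinate of a scrambled net to its own multidimensional set and treated smooth integrands. Neither work rules out a better map. The classical lower bound of Roth (1954) applies to all point sets, but it does not involve $k$. Moreover, discrepancy $n^{-1}$ up to logarithms is attainable for every measure if the points may be chosen freely (Aistleitner, Bilyk and Nikolov, 2018).

This paper determines the best exponent over all generators. Counting digits suggests that the mean square discrepancy should be $n^{-1-k/d}$, so that each additional latent variable helps a little. For $k<d$, this is correct only when $k$ divides $d$. With $r=\lceil d/k\rceil$, our results are the following.

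(a) For a copula with a nonzero absolutely continuous part and scrambled $(t,k)$-sequences as input, no measurable generator that reproduces the copula has mean square discrepancy below $n^{-1-1/r}$, up to logarithms. No smoothness or network architecture is assumed.

(b) The bound survives when the generator reproduces the copula only approximately, provided that its Wasserstein error is below $n^{-1/r}$ by a logarithmic factor. It also applies to Latin hypercube designs and their orthogonal array versions of index one, for sizes that are powers of a fixed base.

(c) For the standard families listed in the abstract, one generator attains the exponent at all sample sizes, even for the star discrepancy. When $k\ge d$, it does so up to an arbitrarily small loss.

The main contribution is the lower bound. The construction in (c) builds on the maps of He and Owen (2016) and Basu and Owen (2017). It also uses the idea of allocating QMC points to mixture components (Klebanov and Sullivan, 2023; Cui, Dick and Pillichshammer, 2025).

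Section 2 sets out the problem and the designs. Section 3 describes the sampler and states the theorems. Section 4 discusses the choice of $k$, and Section 5 concludes. Complete proofs are in the Supplementary Materials that follow.

## 2. Preliminaries

### 2.1 Problem Setting and Copulas

Let $C$ be a copula on $[0,1]^d$. We use the same letter for its distribution function and its probability measure. Write $[k]=\{1,\dots,k\}$, and let $\lambda$ be Lebesgue measure on $[0,1)^k$. For nonnegative vectors, $|x|$ is the sum of the entries. Inequalities and the maximum $\vee$ are taken coordinatewise.

A *generator* is any Borel map $G:[0,1)^k\to[0,1]^d$. It is *exact* if $G_\#\lambda=C$. A random design $v_1,\dots,v_n\in[0,1)^k$ yields the empirical distribution function

$$C_n(u)=\frac1n\sum_{i=1}^n\mathbf 1\{G(v_i)\le u\}.$$

We measure its error by the root mean square $L_2$ and star discrepancies,

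$$\mathcal D_2(G)=\Big(\mathrm E\int_{[0,1]^d}(C_n-C)^2\,du\Big)^{1/2},\qquad \mathcal D_\infty(G)=\Big(\mathrm E\sup_u|C_n(u)-C(u)|^2\Big)^{1/2}.$$

Then $\mathcal D_2\le\mathcal D_\infty$, and $n\mathcal D_2^2$ is the expected Cramér–von Mises statistic with Lebesgue weight. For independent sampling from $C$, both quantities have order $n^{-1/2}$. The Wasserstein distance $W_1(\mu,C)$ is the minimum of $\mathrm E\|Y-Z\|_\infty$ over couplings of $Y\sim\mu$ and $Z\sim C$.

### 2.2 Scrambled Space-Filling Designs

Fix a base $b\ge2$. An elementary interval of level $h$ has the form $[cb^{-h},(c+1)b^{-h})\subset[0,1)$ with $c$ an integer. An elementary box of shape $\ell\in\mathbb N_0^k$ is a product of elementary intervals of levels $\ell_1,\dots,\ell_k$.

**Definition 1** (Niederreiter, 1992). A set of $b^m$ points is a $(t,m,k)$-net if every elementary box with $|\ell|=m-t$ contains exactly $b^t$ of them. A sequence is a $(t,k)$-sequence if, for every $m\ge t$, its successive blocks of $b^m$ points are $(t,m,k)$-nets.

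Sobol' and Faure sequences are examples. The *nested uniform scramble* of Owen (1995) attaches an independent uniform permutation of $\{0,\dots,b-1\}$ to each coordinate and each elementary interval. The $h$th digit of a coordinate is permuted by the permutation attached to the interval of level $h-1$ that contains it. Each scrambled point is uniform on $[0,1)^k$, and nets remain nets almost surely.

Our lower bound needs much less than the net property.

**Definition 2.** Let $m=\lceil\log_b n\rceil$. A *scrambled design with crowding constant $\kappa$* is the nested uniform scramble $v_1,\dots,v_n$ of points $p_1,\dots,p_n$ satisfying the following condition. For every shape with $|\ell|\ge m$, the expected number of pairs $(i,i')$, including $i=i'$, such that $p_i$ and $p_{i'}$ share a box of shape $\ell$ is at most $\kappa n$. The $p_i$ may be random, independently of the scramble.

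The first $n$ points of a scrambled $(t,k)$-sequence satisfy this with $\kappa=b^t$. A Latin hypercube design (LHD) with $n=b^m$ satisfies it with $\kappa=2$. An orthogonal array-based LHD (Tang, 1993) satisfies it with $\kappa=2^k+1$, if the array has index one and its levels are randomly permuted and number a power of $b$. The last two claims are checked in Section S4.

## 3. Methodology

Throughout, $r=\lceil d/k\rceil$.

### 3.1 Quasi-Random Sampling from Mixtures of Product Measures

**Definition 3.** Let $0<\theta<1$. A probability measure is a *product mixture of order $\theta$* if it is a finite or countable sum

$$\sum_\nu w_\nu\,\mu_{\nu1}\otimes\cdots\otimes\mu_{\nu d},\qquad w_\nu>0,\qquad\sum_\nu w_\nu^\theta<\infty,$$

where the $\mu_{\nu j}$ are univariate probability measures.

**Proposition 1.** *The following copulas are product mixtures of every order $\theta\in(0,1)$:*

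*(a) copulas with a positive, infinitely differentiable density on $[0,1]^d$;*

*(b) Gaussian and Student copulas with a nonsingular correlation matrix;*

*(c) Clayton copulas with parameter $\vartheta>0$ and Gumbel copulas with parameter $\vartheta\ge1$.*

Let $C$ be a product mixture of order $\theta$. Split each weight $w$ into powers of $b$ according to its base $b$ expansion. The $\theta$th powers of the pieces sum to $O(w^\theta)$, so we may assume that $w_\nu=b^{-h_\nu}$ and $w_1\ge w_2\ge\cdots$. Consecutive intervals $I_1,I_2,\dots$ of these lengths are then elementary and partition $[0,1)$.

Next, partition $[d]$ into sets $O_1,\dots,O_k$ of size at most $r$, allowing empty sets. Define $H:[0,1)^k\to[0,1]^d$ by dealing the digits of the $g$th input cyclically to the outputs in $O_g$. This map sends $\lambda$ to the uniform distribution on $[0,1]^d$.

**Algorithm 1. A generator with $k$ latent variables.**

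*Input:* a point $v\in[0,1)^k$.

1. Find the index $\nu$ such that $I_\nu$ contains the first coordinate of $v$.
2. Delete the first $h_\nu$ digits of that coordinate, and call the resulting point $\tilde v$.
3. Return $G(v)=\big(F_{\nu j}^-(H_j(\tilde v))\big)_{j\le d}$, where $F^-_{\nu j}$ is the quantile function of $\mu_{\nu j}$.

This generator is exact. It depends neither on $n$ nor on the particular sequence.

### 3.2 Statistical Error Analysis

We begin with the limit that applies to all generators.

**Theorem 1.** *Let $Q\subset(0,1)^d$ be an open box to which the absolutely continuous part of $C$ gives positive mass. There are $K=K(k,d)$ and constants $c>0$ and $n_0$, depending only on $C,Q,k,b,\kappa$, with the following property. For every $n\ge n_0$, every scrambled design with crowding constant $\kappa$, and every generator $G$,*

$$n\int_Q\operatorname{var}\{C_n(u)\}\,du+W_1(G_\#\lambda,C)\ \ge\ c\,n^{-1/r}(\log n)^{-K}.\tag{3.1}$$

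*In particular, every exact generator satisfies $\mathcal D_2(G)^2\ge c\,n^{-1-1/r}(\log n)^{-K}$.*

The Wasserstein term makes the theorem applicable to trained networks. A Lipschitz generator with $k<d$ has an image of volume zero, so it cannot be exact here. Nevertheless, once its Wasserstein error is below half the right side of (3.1), it obeys the same variance bound with $c/2$ in place of $c$. Some accuracy requirement is necessary, because a constant generator has zero variance. A fixed generator that is not exact has a fixed bias, and its discrepancy does not tend to zero.

Only the joint laws of pairs of points enter (3.1). Hence the theorem also covers the random linear scramble of Matoušek (1998) in a prime base, which has the same pair laws.

**Theorem 2.** *Let $C$ be a product mixture of order $\theta$, and let $G$ be given by Algorithm 1. For the first $n\ge2$ points of a scrambled $(t,k)$-sequence in base $b$,*

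$$\mathcal D_\infty(G)\le c'\,\max\big\{n^{-\frac12-\frac1{2r}},\ n^{-1+\theta}\big\}\,(\log n)^{3k/2},$$

*where $c'$ does not depend on $n$.*

If $k<d$, then $r\ge2$, and the first term dominates for $\theta=1/4$. If $k\ge d$, we take $\theta$ small. Theorems 1 and 2 and Proposition 1 therefore give the following result.

**Theorem 3.** *Let $C$ be one of the copulas in Proposition 1, and let the design be the first $n$ points of a scrambled $(t,k)$-sequence. Let the infima below range over all exact generators, which may depend on $n$. There are positive constants $c,c',K$ such that, for all sufficiently large $n$:*

*(1) if $k<d$, then*

$$c\,n^{-\frac12-\frac1{2r}}(\log n)^{-K}\le\inf_G\mathcal D_2(G)\le\inf_G\mathcal D_\infty(G)\le c'\,n^{-\frac12-\frac1{2r}}(\log n)^{3k/2};$$

*(2) if $k\ge d$, then for every $\varepsilon>0$ there is $c_\varepsilon$ with*

$$c\,n^{-1}(\log n)^{-K}\le\inf_G\mathcal D_2(G)\le\inf_G\mathcal D_\infty(G)\le c_\varepsilon n^{-1+\varepsilon}.$$

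*Each upper bound is attained by a generator that does not depend on $n$.*

The densities of these copulas are bounded below on $Q=(1/4,3/4)^d$. Thus Theorem 3 also holds when $du$ is replaced by $dC(u)$ in $\mathcal D_2$.

The ceiling can be explained informally for $d=3$ and $k=2$. Near a typical input, the first $a$ digits of output $j$ are read from a certain number of digits of each input. These two numbers trace a monotone path in the plane as $a$ grows. A variance of $b^{-L}/n$ forces any choice of $L$ leading output digits to be readable from about $m=\log_bn$ input digits.

Now take a point $x$ with $|x|=m$ on the middle one of the three paths. The input digits up to $x$ supply $L$ digits of the middle output. The other two paths leave the rectangle $[0,x]$ through different sides, which forces them to supply another $L$ digits between them. Hence $m\ge2L$, whereas counting gives only $m\ge3L/2$. Section S1 makes this argument rigorous in all dimensions.

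## 4. Choice of the Latent Dimension

For the copulas of Proposition 1 and scrambled $(t,k)$-sequences, the best discrepancy exponent is $\frac12+\frac1{2r}$. The table gives its value at the dimensions used by Wang et al. (2024).

| $d$ | $k$ | best exponent | latent dimensions with the same exponent |
|---|---|---|---|
| 10 | 3 | 5/8 | 3 |
| 10 | 5 | 3/4 | 5 to 9 |
| 10 | 10 | 1 | 10 or more |
| 20 | 5 | 5/8 | 5 to 6 |
| 20 | 10 | 3/4 | 10 to 19 |
| 20 | 20 | 1 | 20 or more |
| 200 | 64 | 5/8 | 50 to 66 |
| 200 | 128 | 3/4 | 100 to 199 |

Every $k$ permits an improvement on the Monte Carlo exponent $1/2$. However, only the values $k=\lceil d/r\rceil$, $r=1,2,\dots$, improve on all smaller latent dimensions. In particular, removing one latent variable from $k=d$ lowers the exponent from $1$ to $3/4$, which is as much as removing half of them. These statements are asymptotic in $n$ for fixed $d$. They do not rank particular networks at a given sample size.

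## 5. Concluding Remarks

With scrambled nets as input, a low latent dimension has a cost that no architecture or training method can remove. For the standard copula families, that cost is governed exactly by the integer $\lceil d/k\rceil$.

The results have several limits. They concern the whole distribution function, and a single integrand may be estimated faster. The generator in Algorithm 1 is generally discontinuous and is built from a known copula; we do not claim that it can be learned efficiently. The powers of $\log n$ in the two bounds do not match. For LHDs we prove only the lower bound.

The type of randomization also matters. For fixed $n$, any random point set whose points each have law $C$ can be written as $(\xi_1(V),\dots,\xi_n(V))$ with $V$ uniform on $[0,1)$. The exact generator $G((i-1+z)/n)=\xi_i(z)$ reproduces it from a randomly shifted one-dimensional grid. Hence Theorem 1 does not extend to designs that are merely shifted. The best exponents for rough densities and for purely singular copulas are not determined here.

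## Supplementary Materials

### S1. Proof of Theorem 1

For $g\in[k]$ and $h\ge0$, the *$(g,h)$-fibre* through $v$ is obtained by fixing all coordinates but the $g$th, and letting that coordinate range over its elementary interval of level $h$. For a Borel map $F$ from $[0,1)^k$ to a countable set of labels, let $\pi_{g,h}(F;v)$ be the fraction of this fibre on which $F=F(v)$.

The first lemma says that small variance forces most labels to be nearly constant, in a weak sense, along some fibre.

**Lemma S1.** *Consider a scrambled design with crowding constant $\kappa$, and put $n_y=\#\{i:F(v_i)=y\}$. Let $\emptyset\ne S\subset[k]$, and let integers $\ell_g\ge0$, $g\in S$, satisfy $\sum_{g\in S}\ell_g\ge m$. For a set $\mathcal Y$ of labels and $\gamma>0$, define*

$$B=\{v:\ F(v)\in\mathcal Y,\ \ \pi_{g,\ell_g}(F;v)\le\gamma\text{ for all }g\in S\}.$$

*Then*

$$\lambda(B)\le2^k\kappa\gamma+\frac{4^{k+1}\kappa}{n}\sum_{y\in\mathcal Y}\operatorname{var}(n_y).$$

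*Proof.* Let $\sigma_g$ be the scramble of coordinate $g$. For $g\in S$, let $\sigma_g'$ use the same permutations as $\sigma_g$ for the first $\ell_g$ digits, and independent permutations for later digits. For $\omega\subset S$, let $v_i^\omega$ be the point obtained by using $\sigma'_g$ in place of $\sigma_g$ for $g\in\omega$. Put

$$\xi_i(y)=\sum_{\omega\subset S}(-1)^{|\omega|}\mathbf 1\{F(v_i^\omega)=y\}.$$

Each design $(v_i^\omega)_i$ has the law of $(v_i)_i$, and the signs sum to zero. Therefore

$$\mathrm E\Big(\sum_i\xi_i(y)\Big)^2\le4^k\operatorname{var}(n_y).\tag{S.1}$$

Condition on $p_1,\dots,p_n$. Set $\ell_g=0$ for $g\notin S$, and group the indices according to the box of shape $\ell$ that contains $p_i$.

If $i$ and $i'$ are in different groups, then $p_{ig}$ and $p_{i'g}$ lie in different intervals of level $\ell_g$ for some $g\in S$. Exchange the permutations of $\sigma_g$ and $\sigma_g'$ inside the interval containing $p_{ig}$. This preserves the joint law, changes the sign of $\xi_i(y)$, and leaves $\xi_{i'}(y)$ unchanged. Hence the sums $\xi_J(y)=\sum_{i\in J}\xi_i(y)$ over different groups $J$ are orthogonal.

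Let $J$ be a group with $|J|\le2\kappa$, and fix $i\in J$. Suppose that $v_i\in B$, and that $F(v_i)\ne F(v_{i'}^\omega)$ for all $i'\in J$ and all $\omega$ of odd size. Then no negative term contributes to $\xi_J(F(v_i))$, so $\sum_{y\in\mathcal Y}\xi_J(y)^2\ge1$.

To bound the probability of a coincidence, fix $i'$ and an odd $\omega$, and choose $g\in\omega$. Condition on all permutations except those that $\sigma_g$ uses after digit $\ell_g$. Then $y=F(v_{i'}^\omega)$ is fixed, while $v_i$ is uniform on a $(g,\ell_g)$-fibre. On this fibre, the set $\{F=y\}$ either misses $B$ or has relative measure at most $\gamma$. Thus

$$\mathrm P\{v_i\in B,\ F(v_i)=F(v_{i'}^\omega)\}\le\gamma.$$

There are at most $2\kappa\cdot2^{k-1}$ pairs $(i',\omega)$, so

$$\sum_{y\in\mathcal Y}\mathrm E\,\xi_J(y)^2\ge\lambda(B)-2^k\kappa\gamma.\tag{S.2}$$

Finally, $\mathrm E\sum_J|J|^2\le\kappa n$ by Definition 2. The expected number of points in groups larger than $2\kappa$ is therefore at most $n/2$. So the expected number of groups of size at most $2\kappa$ is at least $n/(4\kappa)$. Summing (S.2) over these groups and comparing with (S.1) proves the lemma. ∎

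The second lemma passes from fibres to boxes.

**Lemma S2.** *Let $A\subset[0,1)^k$ be Borel and let $x\in\mathbb N_0^k$. Suppose that, for every $g$, the map $F$ takes at most $\Lambda$ values on the intersection of $A$ with each $(g,x_g)$-fibre. Then, for $\eta>0$, every $v\in A$ outside a set of measure at most $k\eta$ satisfies*

$$\lambda\{F=F(v)\}\ge b^{-|x|}(\eta/\Lambda)^k.$$

*Proof.* Put $A_0=A$. Let $A_g$ consist of those $v\in A_{g-1}$ for which $A_{g-1}\cap\{F=F(v)\}$ fills at least a fraction $\eta/\Lambda$ of the $(g,x_g)$-fibre through $v$. At most a fraction $\eta$ of each fibre is removed, so $\lambda(A\setminus A_k)\le k\eta$.

For $v\in A_g$, consider the points that lie in the same box of shape $x$ as $v$ and agree with $v$ in coordinates $g+1,\dots,k$. By induction on $g$ and Fubini's theorem, at least a fraction $(\eta/\Lambda)^g$ of them have label $F(v)$. Take $g=k$. ∎

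The third lemma produces the ceiling. It is a statement about paths in the spirit of the max-plus Tverberg theorem of Gaubert and Meunier (2010). The combination of a fixed point with a bipartite tree is familiar from envy-free division (Asada et al., 2018; Panina and Živaljević, 2021). We use Kakutani's (1941) theorem: a correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.

**Lemma S3.** *Let $\rho_1,\dots,\rho_d:\{0,\dots,L\}\to\mathbb N_0^k$ be nondecreasing. For $a\in\{0,\dots,L\}^d$, put $\rho(a)=\bigvee_j\rho_j(a_j)$. Suppose that*

*(i) $|\rho(a)|\le M$ whenever $|a|\le L$;*

*(ii) $|\rho(a)|\ge|a|-\Gamma$ for all $a$.*

*Then $rL\le M+\Gamma+d$.*

*Proof.* Replace $\rho_j$ by $(\rho_j\vee\rho(0))-\rho(0)$, $M$ by $M-|\rho(0)|$, and $\Gamma$ by $\Gamma+|\rho(0)|$. This preserves the hypotheses and the sum $M+\Gamma$, so we may assume that $\rho_j(0)=0$. Set $\rho_j(L+1)=(M+2,\dots,M+2)$ and interpolate linearly. By (i), this gives continuous nondecreasing paths on $[0,L+1]$.

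Let $\Delta=\{x\in\mathbb R^k:x\ge0,\ |x|=M+1\}$. For $x\in\Delta$, let $s_j(x)<L+1$ be the largest $s$ with $\rho_j(s)\le x$, and put

$$\mathcal N_j(x)=\{g:\rho_{jg}(s_j(x))=x_g\}.$$

This set is nonempty by the maximality of $s_j(x)$. Also, $g\in\mathcal N_j(x)$ exactly when some $s$ satisfies $\rho_j(s)\le x$ and $\rho_{jg}(s)=x_g$. By compactness, $\{x:g\in\mathcal N_j(x)\}$ is closed.

Let $q=(q_{jg})$ range over the nonnegative $d\times k$ matrices with row sums one. To $(x,q)$ assign all pairs $(x',q')$ such that

- $x'$ maximizes $\sum_gx'_g\sum_jq_{jg}$ over $\Delta$;
- $q'_{jg}=0$ whenever $g\notin\mathcal N_j(x)$.

This correspondence has closed graph and nonempty convex values, so it has a fixed point $(x,q)$. Every column $g$ with $x_g>0$ then has the maximal column sum, which is at least $d/k$.

Join $j\in[d]$ to $g\in[k]$ when $q_{jg}>0$. If this bipartite graph has a cycle, alternately add and subtract a constant along the cycle until an entry vanishes. Row and column sums do not change. We may therefore assume that the graph is a forest. Since $q_{jg}\le1$, every $g$ with $x_g>0$ has at least $\lceil d/k\rceil=r$ neighbours.

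Root each tree at a vertex of $[k]$, and colour $[d]$ with $r$ colours, working away from the roots. When a vertex $g$ is reached, only its parent, if it has one, has been coloured among its neighbours. If $x_g>0$, colour its children so that all $r$ colours occur among its neighbours. Otherwise colour them arbitrarily.

Put $\alpha_j=\lfloor s_j(x)\rfloor\le L$. We claim that each colour class $T$ satisfies

$$\sum_{j\in T}(\alpha_j+1)\ge L+1.$$

If not, the vector $a$ with $a_j=\alpha_j+1$ on $T$ and $a_j=0$ elsewhere has $|a|\le L$. Each $g$ with $x_g>0$ belongs to $\mathcal N_j(x)$ for some $j\in T$, and then $\rho_{jg}(\alpha_j+1)\ge x_g$. Thus $\rho(a)\ge x$, contradicting (i).

Summing over the colours gives $|\alpha|+d\ge r(L+1)$. On the other hand, $\rho(\alpha)\le x$, so (ii) gives $|\alpha|\le M+1+\Gamma$. The lemma follows. ∎

**Proof of Theorem 1.** Choose a closed box $Q_0\subset Q$ whose mass under the absolutely continuous part of $C$ is $p>0$. Choose an integer $a_0\ge0$ such that all points within sup-norm distance $2b^{-a_0}$ of $Q_0$ lie in $Q$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in the generator and the design. Put

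$$N=(2m+2)^{d+k},\qquad\gamma=N^{-2},\qquad M=m+k,$$

$$\Gamma=\{2+(3d+2)k\}\log_bN,\qquad L=\Big\lfloor\frac{M+\Gamma+d}{r}\Big\rfloor+1.$$

For large $n$ we have $L\le2m$. Write $\mu=G_\#\lambda$ and $V(u)=n\operatorname{var}\{C_n(u)\}$. We shall derive a contradiction from

$$\int_QV(u)\,du+W_1(\mu,C)\le b^{-L}N^{-3}.\tag{S.3}$$

Since $b^{-L}N^{-3}\ge c\,n^{-1/r}(\log n)^{-K}$ with $K=(d+k)\{5+(3d+2)k\}$, this will prove the theorem.

*Step 1. Partitions of the output.* For $z\in[0,1)^d$ and $a\in\{0,\dots,L\}^d$, consider the grid $\mathcal G_a=\prod_j(z_j+b^{-a_0-a_j}\mathbb Z)$. Its cells are taken open on the left and closed on the right. If $z$ is uniform, then

$$\mathrm E_z\sum_{u\in\mathcal G_a\cap Q}V(u)=b^{da_0+|a|}\int_QV(u)\,du.$$

There are at most $N$ vectors $a$. By (S.3), we can therefore fix $z$ such that

$$\sum_{u\in\mathcal G_a\cap Q}V(u)\le b^{da_0}N^{-2}\qquad\text{whenever }|a|\le L.$$

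For $0\le h\le L$, define $X_{j,h}(v)=\lceil b^{a_0+h}(G_j(v)-z_j)\rceil$. Then $X_{j,h+1}$ determines $X_{j,h}$, and $X_a=(X_{j,a_j})_{j\le d}$ labels the cell of $\mathcal G_a$ containing $G(v)$.

Call a cell *inner* if its closure lies in $Q$. The count $n_y$ in a cell $y$ is a signed sum of $nC_n$ over its $2^d$ corners, and each grid point is a corner of $2^d$ cells. Hence

$$\frac1n\sum_{y\text{ inner}}\operatorname{var}(n_y)\le4^db^{da_0}N^{-2}\qquad\text{whenever }|a|\le L.\tag{S.4}$$

*Step 2. Choice of a typical input.* We impose three conditions on a point $v$.

First, apply Lemma S1 with $F=X_a$ and with $\mathcal Y$ the set of inner cells. Do so for every $a$ with $|a|\le L$, every nonempty $S$, and every $\ell\in\{0,\dots,m\}^S$ with $|\ell|\ge m$. There are at most $N$ such triples. By (S.4), the union $B^{(1)}$ of the resulting sets $B$ has measure $O(N^{-1})$. We require $v\notin B^{(1)}$.

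Second, for $a\in\{0,\dots,L\}^d$ and $x\in\{0,\dots,m\}^k$, let $A(a,x)$ be the set of $v$ such that

$$\text{for all }j\text{ and }g,\text{ there is }h\le x_g\text{ with }\pi_{g,h}(X_{j,a_j};v)>\gamma.$$

A $(g,x_g)$-fibre lies in exactly one $(g,h)$-fibre for each $h\le x_g$. On each of those fibres, fewer than $1/\gamma$ labels have relative measure above $\gamma$. So $X_{j,a_j}$ takes at most $(m+1)/\gamma\le N^3$ values on the intersection of $A(a,x)$ with a $(g,x_g)$-fibre. Consequently, $X_a$ takes at most $N^{3d}$ values there.

Apply Lemma S2 with $\eta=N^{-2}$ to each of the at most $N$ pairs $(a,x)$. Outside a set $B^{(2)}$ of measure at most $k/N$,

$$v\in A(a,x)\quad\Longrightarrow\quad\lambda\{X_a=X_a(v)\}\ge b^{-|x|}N^{-(3d+2)k}.\tag{S.5}$$

We require $v\notin B^{(2)}$.

Third, call a cell of $\mathcal G_a$ *heavy* if its $\mu$-measure exceeds $N^2b^{-|a|}$. There are fewer than $b^{|a|}N^{-2}$ such cells, each of volume at most $b^{-|a|}$. Enlarge the closure of each heavy cell threefold about its centre, and let $U$ be the union of these boxes over all $a$. Its volume is at most $3^d/N$. By absolute continuity, $C(Q_0\setminus U)\ge p-o(1)$.

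Couple $Y\sim\mu$ and $Z\sim C$ optimally. By (S.3) and Markov's inequality,

$$\mathrm P\{\|Y-Z\|_\infty>b^{-a_0-L}\}\le b^{a_0}N^{-3}.$$

If $Z\in Q_0\setminus U$ and $\|Y-Z\|_\infty\le b^{-a_0-L}$, then every cell containing $Y$ is inner and is not heavy. Thus, for a set of $v$ of measure at least $p-o(1)$, every cell containing $G(v)$ is inner, and

$$\lambda\{X_a=X_a(v)\}\le N^2b^{-|a|}\qquad\text{for all }a.\tag{S.6}$$

We require $v$ to lie in this set. For large $n$, some $v$ meets all three requirements. Fix it.

*Step 3. The paths.* For $0\le h\le L$, let $\rho_{jg}(h)$ be the least $h'\in\{0,\dots,m\}$ such that $\pi_{g,h'}(X_{j,h};v)>\gamma$. If there is none, let $\rho_{jg}(h)=m+1$. Refining the labels can only decrease $\pi$, so each path $\rho_j=(\rho_{jg})_{g\le k}$ is nondecreasing.

We verify condition (i) of Lemma S3. Let $|a|\le L$ and $x=\rho(a)$. Put $S=\{g:x_g\ge1\}$ and $\ell_g=x_g-1$ for $g\in S$. For each $g\in S$, some $j$ has $\rho_{jg}(a_j)>\ell_g$, and so

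$$\pi_{g,\ell_g}(X_a;v)\le\pi_{g,\ell_g}(X_{j,a_j};v)\le\gamma.$$

The cell containing $G(v)$ is inner and $v\notin B^{(1)}$. Hence $\sum_{g\in S}\ell_g\le m-1$. This gives $|x|\le M$, and also $x_g\le m$ for every $g$. Taking $a$ with a single nonzero entry shows that $\rho_{jg}(h)\le m$ for all $j,g,h$.

To verify (ii), let $a$ be arbitrary and put $x=\rho(a)$. Then $x\in\{0,\dots,m\}^k$ and $v\in A(a,x)$. Comparing (S.5) with (S.6) gives $|x|\ge|a|-\Gamma$.

Lemma S3 now yields $rL\le M+\Gamma+d$, contrary to the choice of $L$. This proves (3.1). For an exact generator, $W_1(\mu,C)=0$ and $\mathrm EC_n=C$, which gives the last assertion. ∎

### S2. Proof of Theorem 2

Here $\|\cdot\|_p$ is the $L^p$ norm over the scramble, and $\alpha=(1-1/r)/2$. We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21). It states that a multilinear polynomial $R$ of degree at most $k$ in independent random signs satisfies $\|R\|_p\le(p-1)^{k/2}\|R\|_2$ for $p\ge2$.

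**Lemma S4.** *For a scrambled $(t,m,k)$-net with $n=b^m$, put*

$$Z(y)=\sum_i\mathbf 1\{H(v_i)\le y\}-n\prod_jy_j,\qquad y\in[0,1]^d.$$

*Then $\|\sup_y|Z(y)|\|_2=O\big(n^\alpha(m+1)^{3k/2}\big)$, with a constant depending only on $b,t,k,d$.*

*Proof.* We may assume that $m\ge t+k$. By monotonicity, restricting $y$ to the grid $\{0,1/n,\dots,1\}^d$ changes the supremum by at most $d$. Fix such a $y$.

The indicator $\mathbf 1\{H\le y\}$ is a product $\prod_gf_g$, where $f_g$ is a function of the $g$th input. Up to a null set, $f_g$ depends only on the first $rm$ digits.

Let $B_{g,h}$ be the union of the intervals of level $h$ on which $f_g$ is not almost everywhere constant. These sets decrease with $h$. The first $h$ digits of the $g$th input determine the first $\lfloor h/r\rfloor$ digits of $H_j$ for each $j\in O_g$. They therefore determine $f_g$, unless these digits agree with those of $y_j$ for some $j\in O_g$. Hence $B_{g,h}$ has length at most $rb^{1-h/r}$.

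Let $\mathrm E_h$ denote averaging over intervals of level $h$. Put $\phi_{g,0}=\mathrm E_0f_g$ and $\phi_{g,h}=(\mathrm E_h-\mathrm E_{h-1})f_g$ for $h\ge1$. Then $0\le\phi_{g,0}\le1$, and $|\phi_{g,h}|\le\mathbf 1_{B_{g,h-1}}$ for $h\ge1$. Expand each $f_g$ in these functions. The net integrates all terms with $|\ell|\le m-t$ exactly, so almost surely

$$Z(y)=\sum_{\substack{\ell\in\{0,\dots,rm\}^k\\|\ell|>m-t}}Z_\ell,\qquad Z_\ell=\sum_i\prod_g\phi_{g,\ell_g}(v_{ig}).$$

Fix such an $\ell$. Put $S=\{g:\ell_g\ge1\}$ and $\ell^-_g=\max(\ell_g-1,0)$. For $g\in S$, let $v'_{ig}$ be obtained by redrawing the permutations used after digit $\ell_g^-$. Given the original scramble, $\phi_{g,\ell_g}(v'_{ig})$ has mean zero, and different coordinates are independent. Jensen's inequality gives

$$\|Z_\ell\|_p\le\Big\|\sum_J\zeta_J\Big\|_p,\qquad\zeta_J=\sum_{i\in J}\prod_{g\in S}\{\phi_{g,\ell_g}(v_{ig})-\phi_{g,\ell_g}(v'_{ig})\}.$$

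Here $J$ runs over the groups of indices whose unscrambled points share a box of shape $\ell^-$.

Attach an independent random sign to each $g\in S$ and each interval of level $\ell_g^-$. Exchanging the original and redrawn permutations inside the intervals with negative signs preserves the joint law. It multiplies each $\zeta_J$ by the product of the signs of the sides of its box. Distinct groups give distinct monomials. Bonami's inequality, applied conditionally on the permutations, yields

$$\|Z_\ell\|_p\le p^{k/2}\Big\|\Big(\sum_J\zeta_J^2\Big)^{1/2}\Big\|_p.$$

Choose $\ell'\le\ell^-$ with $|\ell'|=m-t-k$. Each group has at most $b^{t+k}$ members. An index $i$ contributes only if $v_{ig}\in B_{g,\ell'_g}$ for all $g\in S$. This condition describes a union of boxes of shape $\ell'$ with total volume $O(n^{-1/r})$. By the net property, it holds for $O(n^{1-1/r})$ indices. Thus $\sum_J\zeta_J^2=O(n^{2\alpha})$ almost surely.

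Summing over $\ell$ gives $\|Z(y)\|_p=O\big((m+1)^kp^{k/2}n^\alpha\big)$. Taking the maximum over the $(n+1)^d$ grid points costs at most a factor $(n+1)^{d/p}$. The choice $p=2+d\log(n+1)$ completes the proof. ∎

**Proof of Theorem 2.** First consider a scrambled $(t,m,k)$-net with $n=b^m$, and put $\beta=\max(\alpha,\theta)$.

Suppose that $h_\nu\le m-t$. Condition on the permutations for the first $h_\nu$ digits of the first coordinate. The points in $I_\nu\times[0,1)^{k-1}$, with those digits deleted, then form a scrambled $(t,m-h_\nu,k)$-net of size $nw_\nu\ge1$. On this slab, $G(v)\le u$ holds exactly when $H_j(\tilde v)\le\mu_{\nu j}([0,u_j])$ for all $j$. By Lemma S4, the contribution of the slab to $n(C_n-C)$ has a supremum with $L^2$ norm

$$O\big((nw_\nu)^\beta(m+1)^{3k/2}\big).$$

These bounds sum to $O(n^\beta(m+1)^{3k/2})$, because $\sum_\nu w_\nu^\beta<\infty$.

The remaining intervals $I_\nu$ together form a union of elementary intervals of level $m-t$. The corresponding slab therefore contains exactly

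$$n\sum_{w_\nu<b^t/n}w_\nu\le n\,(b^t/n)^{1-\theta}\sum_\nu w_\nu^\theta=O(n^\theta)$$

points. This number also bounds its contribution to $n|C_n-C|$. Hence $n\mathcal D_\infty(G)=O(n^\beta(m+1)^{3k/2})$.

For general $n$, split the first $n$ points of the sequence according to the base $b$ expansion of $n$. There are at most $b-1$ blocks of each size $b^h\le n$. Those with $h\ge t$ are scrambled nets, and the others contribute $O(1)$. Since $\beta>0$, summing the bounds gives $n\mathcal D_\infty(G)=O(n^\beta(\log n)^{3k/2})$. ∎

### S3. Proof of Proposition 1

Fix $\theta\in(0,1)$ and an integer $s\ge1$ with $\theta(s+d)>d$. In this section $\beta$ denotes a multi-index.

**Lemma S5.** *Let $f$ be a smooth positive probability density on $[0,1]^d$ with $|\partial^\beta\log f|\le1$ for $1\le|\beta|\le s$. Then it is a product mixture with $\sum_\nu w_\nu^\theta$ bounded by a constant depending only on $d,s,\theta$.*

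*Proof.* We have $e^{-d}\le f\le e^d$, and the derivatives of $f$ up to order $s$ are uniformly bounded.

Call a polynomial $c_0+\sum_{0<|\beta|<s}c_\beta y^\beta$ on $[0,1]^d$ *dominated* if $c_0\ge\sum|c_\beta|$. Such a polynomial is a nonnegative combination of $1$, the $y^\beta$, and the functions

$$1-y^\beta=\sum_j(1-y_j^{\beta_j})\prod_{i<j}y_i^{\beta_i}.$$

It is therefore a sum of a bounded number of nonnegative product functions.

On each dyadic cube of side $2^{-h}$, let $T_h$ be the Taylor polynomial of $f$ of degree $s-1$ at the lower corner. Then $\|f-T_h\|_\infty=O(2^{-hs})$. Rescale such a cube to $[0,1]^d$. By equivalence of norms, the absolute values of the coefficients of $T_h-T_{h-1}$ sum to at most $A2^{-hs}$, where $A=A(d,s)$. Write

$$f=\Big(T_{h_0}-\sum_{h>h_0}A2^{-hs}\Big)+\sum_{h>h_0}\big(T_h-T_{h-1}+A2^{-hs}\big).$$

The term with index $h>h_0$ is dominated on every cube of side $2^{-h}$. On each cube of side $2^{-h_0}$, the first term has constant coefficient at least $e^{-d}-O(2^{-h_0})$, and its other coefficients are $O(2^{-h_0})$. It too is dominated if $h_0=h_0(d,s)$ is large enough.

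Level $h$ thus contributes $O(2^{hd})$ product measures, each of mass $O(2^{-h(s+d)})$. The series $\sum_h2^{hd-\theta h(s+d)}$ converges. ∎

**Proof of Proposition 1.** For (a), divide $[0,1]^d$ into finitely many cubes, small enough that Lemma S5 applies to each after rescaling and normalization.

For (b) and (c), note that coordinatewise maps preserve product mixtures and their weights. We may therefore work with any convenient margins. Let $Y$ have a smooth positive density $f$ on $\mathbb R^d$. For each unit lattice cube $R$, put

$$M_R=1+\max_{1\le|\beta|\le s}\sup_R|\partial^\beta\log f|.$$

Divide $R$ into $\lceil M_R\rceil^d$ equal cubes. Lemma S5 applies to each of them, so it suffices to show that

$$\sum_RM_R^d\,\mathrm P(Y\in R)^\theta<\infty.\tag{S.7}$$

In each case below, the coordinates of $Y$ have at most exponential tails. Hence $\mathrm P(Y\in R)$ decays exponentially in the distance of $R$ from the origin. We also use the following consequence of the chain rule: if a positive function $q$ satisfies $\partial^\beta q=O(q)$ for all $\beta$, then all derivatives of $\log q$ of positive order are bounded.

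*Gaussian.* With normal margins, $\log f$ is quadratic. Thus $M_R$ grows linearly, and (S.7) holds.

*Student.* Let $(\sinh Y_j)_j$ have the multivariate Student law with $\nu$ degrees of freedom and correlation matrix $\Sigma$. Then

$$f(y)\propto q(y)^{-(\nu+d)/2}\prod_j\cosh y_j,\qquad q(y)=1+x^{\top}\Sigma^{-1}x/\nu,\qquad x_j=\sinh y_j.$$

Every derivative of $q$ is $O(1+\|x\|^2)=O(q)$. So $M_R$ is bounded, and (S.7) holds.

For an Archimedean copula $C(u)=\psi(\sum_j\psi^{-1}(u_j))$ and $U\sim C$, take $Y_j=\log\psi^{-1}(U_j)$. Then $\mathrm P(Y_j>y)=\psi(e^y)$, and

$$f(y)=(-1)^d\psi^{(d)}(\tau)\,e^{y_1+\dots+y_d},\qquad\tau=\sum_je^{y_j}.$$

*Clayton.* Here $\psi(\tau)=(1+\tau)^{-1/\vartheta}$, so $(-1)^d\psi^{(d)}(\tau)\propto(1+\tau)^{-d-1/\vartheta}$. Again $M_R$ is bounded.

*Gumbel.* Here $\psi(\tau)=\exp(-\tau^a)$ with $a=1/\vartheta\le1$. Induction on $d$ gives

$$(-1)^d\psi^{(d)}(\tau)=e^{-\tau^a}\sum_{i=1}^dc_i\tau^{ia-d},\qquad c_i\ge0,\quad c_d>0.$$

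Every $y$-derivative of a power of $\tau$ is bounded by a multiple of that power. Hence the derivatives of $\log f$ are $O(1+\tau^a)$. For $R=z+[0,1]^d$ and $z^*=\max_jz_j$, we obtain

$$M_R=O(1+e^{az^*}),\qquad\mathrm P(Y\in R)\le\exp(-e^{az^*}).$$

So $M_R^d\,\mathrm P(Y\in R)^{\theta/2}$ is bounded. Since $\sum_R\mathrm P(Y\in R)^{\theta/2}<\infty$, (S.7) follows. ∎

### S4. Latin Hypercube Designs

The law of each LHD described in Section 2.2 is unchanged by an independent nested uniform scramble. Indeed, the scramble permutes the levels and the strata within each level, and it leaves the positions within distinct strata independent and uniform. It remains to count pairs for a shape with $|\ell|\ge m$.

In an ordinary LHD, two distinct points share an interval of level $h$ in a given coordinate with probability $(nb^{-h}-1)_+/(n-1)\le b^{-h}$. The coordinates are independent, so $\kappa=2$ suffices.

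Now take an orthogonal array of strength $\tau\ge2$ with $s$ levels and $n=s^\tau$ rows, where $s$ is a power of $b$. For two distinct rows, the same probability is at most $b^{-h}$ in a column where they differ, and at most $sb^{-h}$ in a column where they agree. Their set $S$ of agreeing columns has $|S|<\tau$. A given row agrees on such a set $S$ with at most $ns^{-|S|}$ rows. The expected number of other points in its box is therefore at most

$$\sum_Sns^{-|S|}\cdot s^{|S|}b^{-|\ell|}\le2^k.$$

Thus $\kappa=2^k+1$ suffices. ∎

## References

Aistleitner, C., Bilyk, D. and Nikolov, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods*, 169–180. Springer.

Asada, M., Frick, F., Pisharody, V., Polevy, M., Stoner, D., Tsang, L. H. and Wellner, Z. (2018). Fair division and generalizations of Sperner- and KKM-type results. *SIAM J. Discrete Math.* **32**, 591–610.

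Basu, K. and Owen, A. B. (2017). Scrambled geometric net integration over general product spaces. *Found. Comput. Math.* **17**, 467–496.

Cambou, M., Hofert, M. and Lemieux, C. (2017). Quasi-random numbers for copula models. *Stat. Comput.* **27**, 1307–1329.

Chen, J. and Yu, Y. (2026). Diffusion quasi-Monte Carlo. arXiv:2608.11055.

Cui, T., Dick, J. and Pillichshammer, F. (2025). Quasi-Monte Carlo methods for mixture distributions and approximated distributions via piecewise linear interpolation. *Adv. Comput. Math.* **51**.

Doerr, B. (2022). A sharp discrepancy bound for jittered sampling. *Math. Comp.* **91**, 1871–1892.

Gaubert, S. and Meunier, F. (2010). Carathéodory, Helly and the others in the max-plus world. *Discrete Comput. Geom.* **43**, 648–662.

He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. Ser. B* **78**, 917–931.

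Hofert, M., Prasad, A. and Zhu, M. (2021). Quasi-random sampling for multivariate distributions via generative neural networks. *J. Comput. Graph. Statist.* **30**, 647–670.

Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8**, 457–459.

Klebanov, I. and Sullivan, T. J. (2023). Transporting higher-order quadrature rules: quasi-Monte Carlo points and sparse grids for mixture distributions. arXiv:2308.10081.

Liu, S. (2024). Transport quasi-Monte Carlo. arXiv:2412.16416.

Matoušek, J. (1998). On the $L_2$-discrepancy for anchored boxes. *J. Complexity* **14**, 527–556.

Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299–317. Springer.

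Panina, G. and Živaljević, R. (2021). Envy-free division in the presence of a dragon. arXiv:2112.12969.

Perekrestenko, D., Eberhard, L. and Bölcskei, H. (2021). High-dimensional distribution generation through deep neural networks. arXiv:2107.12466.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* **1**, 73–79.

Tang, B. (1993). Orthogonal array-based Latin hypercubes. *J. Amer. Statist. Assoc.* **88**, 1392–1397.

Wang, S., Huang, C., Zhou, Y. and Liu, M.-Q. (2024). A generative approach to quasi-random sampling from copulas via space-filling designs. arXiv:2403.05281.

Zeng, Z. and Chen, J. (2026). Flow matching transport for quasi-Monte Carlo integration. arXiv:2601.01072.
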